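# Global weight optimization of frame structures under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-weight frames can be computed globally by the Lasserre hierarchy once every element is required to be lighter than a known feasible design. We ask what the relaxation of order $r$ computes when a fixed frame is divided into $n\to\infty$ elements. For every frame, the lower bounds tend to the optimal weight if $r/\sqrt n\to\infty$, and to the optimal weight with free bending stiffness if $r/\sqrt n\to0$. For statically determinate frames with self-similar cross-sections, we determine the whole transition: the relaxations converge to a continuum design problem with an explicit rational weight per unit length. Finally, we prove that no optimal area exceeds twice the mean area of its member. With this bound, the order needed for a given accuracy is independent of the mesh. Two cantilevers illustrate the results.

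## 1 Introduction

The bending stiffness of a beam grows faster than its weight, which makes minimum-weight frame design non-convex. Building on Tyburec et al. (2021), Tyburec, Kočvara and Kružík (2022) solved this problem by the moment-sum-of-squares hierarchy (Lasserre 2001; Henrion and Lasserre 2006). They obtain a compact design space by bounding the weight of each element by the weight $\overline w$ of a feasible design. Their two examples are solved at orders three and two.

A tapered member is modeled by dividing it into short elements. The optimal weight converges under such refinement, and one would expect the lower bounds to retain their quality. However, each element may hold the entire weight $\overline w$, so the bounds on the areas diverge. What does a relaxation compute on a fine mesh?

Later work reduced the cost of a given order through term sparsity, nonmixed bases and arrow decomposition (Handa et al. 2025a,b). Extensions to dynamics also constrain the total weight by $\overline w$ (Tyburec et al. 2024, 2026). For integral functionals, Fantuzzi and Fuentes (2023) proved convergence when the order tends to infinity on each mesh and the mesh is then refined. General degree bounds (Baldi and Slot 2023; Huang 2024) have constants that depend on the number of variables or on the constraints. To our knowledge, the joint limit in mesh and order has not been determined for frames.

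The closest results in method concern other problems. Stengle (1996) used Chebyshev-type inequalities to estimate degrees of certificates, and orders of size $\sqrt n$ occur for Boolean knapsack problems (Kurpisz et al. 2021, 2026). These works estimate orders of magnitude, whereas we also identify the limiting value.

### 1.1 Aims and novelty

We prove three results. First, the threshold is $r\asymp\sqrt n$, for any number of load cases and any static indeterminacy, with or without the constraint on the total weight (Theorem 1).

Second, let the moment of inertia be proportional to the squared area. At the threshold, the relaxation can give a section the axial stiffness of an area $A$ and the bending stiffness of a larger area $b<1/z$, while paying only

$$
\frac{A+2zb^2+z^2Ab^2}{1+2zA+z^2b^2}
$$

per unit length. Here, $z$ is the limit of $2r^2$ divided by the bound on the areas. For statically determinate frames this describes the limit exactly (Theorem 2).

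Third, we derive valid area bounds that make the convergence uniform in the mesh (Theorem 3). For a cantilever under an end moment, they reduce the order of exactness from $(1+o(1))\sqrt{n/2}$ to at most two.

Section 2 recalls the hierarchy and Section 3.1 formulates the problem. Sections 3.2–3.4 treat low, high and critical orders, and Section 3.5 gives the new bounds. Examples follow in Section 4 and a discussion in Section 5.

## 2 Moment-sum-of-squares hierarchy

Consider minimizing a polynomial $f$ subject to polynomial matrix inequalities $\mathbf G_i\succeq0$. Let $\mathcal Q_r$ be the convex cone generated by the squares $q^2$ with $\deg q\le r$ and by the polynomials $\mathbf q^{\mathrm T}\mathbf G_i\mathbf q$ with $\deg\mathbf q\le r-\lceil\deg\mathbf G_i/2\rceil$. The relaxation of order $r$ is

$$
f^{(r)}=\inf\{\mathcal L(f):\ \mathcal L\text{ linear},\ \mathcal L(1)=1,\ \mathcal L\ge0\text{ on }\mathcal Q_r\}. \tag{1}
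$$

Thus $f-t\in\mathcal Q_r$ implies $f^{(r)}\ge t$. Conversely, $f^{(r)}\le\int f\,d\mu$ for every probability measure $\mu$ whose integral is nonnegative on $\mathcal Q_r$.

We use three known facts. The constraints are called Archimedean if $R^2-\|\mathbf x\|^2\in\bigcup_r\mathcal Q_r$ for some $R$.

- For Archimedean constraints, $f^{(r)}$ increases to the minimum (Henrion and Lasserre 2006).
- For scalar Archimedean constraints, every polynomial positive on the feasible set belongs to some $\mathcal Q_r$ (Putinar 1993).
- A univariate polynomial of degree at most $2r$ that is nonnegative on $[0,U]$ belongs to the cone $\mathcal Q_r$ of the constraint $a(U-a)\ge0$ (Markov–Lukács; Szegő 1975, Theorem 1.21.1).

## 3 Methods

### 3.1 Optimization problem formulation

Let $\Gamma$ be a planar frame of total length $L$, made of finitely many straight, rigidly joined members, all of which are optimized. Supports and loads act at member ends. The supports exclude rigid body motions and are common to all $n_{\rm lc}$ load cases. On each member, the material is constant and the moment of inertia is proportional to the $d$-th power of the area, where $d\in\{2,3\}$. We measure areas in weight per unit length.

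A mesh divides the members into $n$ Euler–Bernoulli elements of lengths $\ell_e\le h$. A nodal displacement $\mathbf u$ produces an elementwise constant axial strain $\gamma_{\mathbf u}$ and an elementwise affine curvature $\kappa_{\mathbf u}$. We absorb the material constants into these fields and put

$$
\mathbf u^{\mathrm T}\mathbf K(A,b)\mathbf u=\int_\Gamma A\gamma_{\mathbf u}^2+b^d\kappa_{\mathbf u}^2
$$

for elementwise constant $A,b\ge0$. The design problem is

$$
w_n^*=\min_{\mathbf a\ge0}\ w(\mathbf a):=\sum_e\ell_ea_e\quad\text{s.t.}\quad
\begin{pmatrix}\overline c_j&-\mathbf f_j^{\mathrm T}\\-\mathbf f_j&\mathbf K(\mathbf a,\mathbf a)\end{pmatrix}\succeq0\quad\forall j, \tag{2}
$$

where $\overline c_j>0$. We write $w_n^{(r)}$ for the value of (1) when $\mathbf a\ge0$ is replaced by $a_e(U_e-a_e)\ge0$. Tyburec et al. (2022) take

$$
U_e=\overline w/\ell_e. \tag{3}
$$

Their affine scaling of the variables does not affect (1). The matrix inequalities contribute to $\mathcal Q_r$ the polynomials

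$$
\overline c_jq^2-2q\,\mathbf f_j^{\mathrm T}\mathbf u+\mathbf u^{\mathrm T}\mathbf K(\mathbf a,\mathbf a)\mathbf u,\qquad \deg q,\ \deg\mathbf u\le k:=r-\lceil d/2\rceil. \tag{4}
$$

**Assumption 1.** Limits are taken along meshes with $n\to\infty$. The numbers $n\ell_e$ and $\overline w\ge w_n^*$ stay between two positive constants.

We use the classical force method. A field $\sigma_j=(N_j,M_j)$ of elementwise constant axial forces and elementwise affine moments is *admissible* if $\int_\Gamma N_j\gamma_{\mathbf u}+M_j\kappa_{\mathbf u}=\mathbf f_j^{\mathrm T}\mathbf u$ for all $\mathbf u$. Interior nodes are unloaded, so $N_j$ is constant and $M_j$ is affine on each member. Hence the admissible fields do not depend on the mesh. They form an affine space $\sigma_j^0+\operatorname{span}(\sigma^1,\dots,\sigma^s)$, where the $\sigma^i$ are independent self-stresses. The frame is *statically determinate* if $s=0$.

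Linear algebra gives the usual two principles.

- *Compatibility.* An elementwise (constant, affine) pair equals $(\gamma_{\mathbf u},\kappa_{\mathbf u})$ for some $\mathbf u$ if and only if it is orthogonal to all self-stresses. Then $\mathbf u$ depends linearly on the pair.
- *Complementary energy.* The $j$-th inequality in (2), written with $\mathbf K(A,b)$, holds if and only if some admissible field satisfies

$$
\int_\Gamma N_j^2/A+M_j^2/b^d\le\overline c_j, \tag{5}
$$

with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

To describe the limits, define for $z\in[0,\infty]$

$$
m_z(A,b)=\begin{cases}\dfrac{A+2zb^2+z^2Ab^2}{1+2zA+z^2b^2}&\text{if }A<b<1/z,\\[2mm] \max(A,b)&\text{otherwise.}\end{cases} \tag{6}
$$

For admissible $\sigma=(\sigma_j)_j$, let $V_z(\sigma,\overline{\mathbf c})$ be the infimum of $\int_\Gamma m_z(A,b)$ over positive step functions $A,b$ satisfying (5) for all $j$. Set

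$$
\mathcal W(z)=\inf_\sigma V_z(\sigma,\overline{\mathbf c}).
$$

Since $m_0=A$, the value $\mathcal W(0)$ is the optimal weight when bending stiffness is free. Since $m_\infty=\max(A,b)$, the value $w^*:=\mathcal W(\infty)$ is the optimal weight of the tapered frame. We have $w_n^*\ge w^*$, and replacing step functions by their elementwise maxima shows that $w_n^*\to w^*$.

For $\lambda\in\mathbb R_{\ge0}^{n_{\rm lc}}$, write $N_\lambda=(\sum_j\lambda_jN_j^2)^{1/2}$ and $M_\lambda=(\sum_j\lambda_jM_j^2)^{1/2}$. An additional index $e$ denotes the root mean square over element $e$. In the spirit of Prager and Shield (1967), we introduce the specific cost

$$
\Phi_z(N,M)=\inf_{A,b>0}\big[m_z(A,b)+N^2/A+M^2/b^d\big].
$$

**Lemma 1.** *If $m_z$ is convex in $(1/A,1/b^d)$, as it is for $z=\infty$, then*

$$
V_z(\sigma,\overline{\mathbf c})=\sup_{\lambda\ge0}\Big[\int_\Gamma\Phi_z(N_\lambda,M_\lambda)-\lambda^{\mathrm T}\overline{\mathbf c}\Big]. \tag{7}
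$$

*Proof.* In these variables the problem is convex and strictly feasible, with finitely many linear constraints. There is thus no duality gap. The function $\Phi_z$ is continuous, being a finite-valued infimum of affine functions of $(N^2,M^2)$ on a quadrant. A pair $(A,b)$ that is nearly optimal at one point of a member therefore remains so nearby. By compactness, step functions realize the pointwise infimum of the Lagrangian up to any error. ∎

### 3.2 Relaxations of low order

We first construct measures that are light, but appear stiff in bending to all polynomials of low degree. The following sampling inequality is proved in Appendix A.

**Lemma 2.** *Let $K\ge1$, $J=13K$ and $t_i=\sin^2(i\pi/2J)$ for $1\le i\le J$, so that $(i/J)^2\le t_i\le(2i/J)^2$. With an absolute constant $C_0$, every real polynomial $p$ of degree at most $K$ satisfies*

$$
\max_{[0,t_1]}p^2\le C_0\sum_{i=1}^Ji^{-4}p(t_i)^2.
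$$

**Proposition 1.** *There is an absolute constant $c>0$ such that, for all $n,K\ge1$, the simplex $\Delta=\{\mathbf x\in\mathbb R^n_{\ge0}:\sum_ex_e\le1\}$ carries a probability measure $\nu$ with*

$$
\int x_e^2q^2\,d\nu\ge\frac{c}{nK^2}\int q^2\,d\nu\qquad\text{for all }e\text{ and }\deg q\le K.
$$

*Proof.* Suppose that no measure achieves the factor $\eta>0$. As $\nu$ varies, the tuples of localizing matrices of the polynomials $x_e^2-\eta$ form a compact convex set disjoint from the product of semidefinite cones. Separation gives sums of squares $P_e$ of degree at most $2K$ with

$$
\sum_ex_e^2P_e<\eta P\quad\text{on }\Delta,\qquad P:=\sum_eP_e.
$$

Put $n_i=\lfloor1/(2i^2t_i)\rfloor$, so that $\sum_in_it_i<1$. Form a random point $\mathbf y\in\Delta$ by placing, for each $i$, $n_i$ masses of size $t_i$ on independent uniformly chosen coordinates. Let $\mathbf x$ attain

$$
S=\max_{\mathbf x\in\Delta}\mathbb E\,P\big((\mathbf x+\mathbf y)/2\big)>0.
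$$

Choose one more independent uniform index $e_0$, with unit vector $\mathbf e_{e_0}$, and put $\mathbf X_i=((1-t_i)\mathbf x+t_i\mathbf e_{e_0}+\mathbf y)/2$. Lemma 2, applied along the line through these points, gives

$$
S=n\,\mathbb E\,P_{e_0}\big((\mathbf x+\mathbf y)/2\big)\le C_0n\sum_ii^{-4}\,\mathbb E\,P_{e_0}(\mathbf X_i).
$$

The index $e_0$ and the $n_i$ indices carrying mass $t_i$ enter $\mathbf X_i$ symmetrically. If $e$ occurs $l$ times among them, then $X_{i,e}^2\ge lt_i^2/4$. Hence

$$
(n_i+1)\frac{t_i^2}4\,\mathbb E\,P_{e_0}(\mathbf X_i)\le\mathbb E\sum_eX_{i,e}^2P_e(\mathbf X_i)\le\eta\,\mathbb E\,P(\mathbf X_i)\le\eta S.
$$

The last step uses that $(1-t_i)\mathbf x+t_i\mathbf e_{e_0}$ lies in $\Delta$ and is independent of $\mathbf y$. Thus $\mathbb E\,P_{e_0}(\mathbf X_i)\le8J^2\eta S$, and consequently $1\le16C_0nJ^2\eta$. Every smaller factor is therefore achieved. ∎

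**Proposition 2.** *Under (3), if $r/\sqrt n\to0$, then $w_n^{(r)}\to\mathcal W(0)$. This remains true after adding the constraint $\overline w-w(\mathbf a)\ge0$.*

*Proof.* For a feasible $\mathcal L$, put $A_e=\mathcal L(a_e)\ge0$ and $b_e^d=\mathcal L(a_e^d)\ge0$. Constant $q,\mathbf u$ in (4) show that $\mathbf K(A,b)$ satisfies the matrix inequalities. Increasing $A$ and $b$ slightly, we get $w_n^{(r)}\ge\mathcal W(0)$.

Conversely, take positive step functions $A,b$ satisfying (5) for some admissible $\sigma$, with $\int A\le\mathcal W(0)+\varepsilon$. Let $A_e$ be the maximum of $A$ on element $e$. Let $\mu$ be the distribution of

$$
a_e=A_e+\varepsilon x_e/\ell_e,
$$

where $\mathbf x$ follows the measure of Proposition 1 with $K=r$. Then $a_e\ge A_e$, and for $\deg q\le r$,

$$
\int a_e^dq^2\,d\mu\ge\frac{c\,\varepsilon^2(\min A)^{d-2}}{nh^2r^2}\int q^2\,d\mu.
$$

The factor tends to infinity, so it eventually exceeds $\max b^d$. The integral of (4) then dominates the same integral with the constant matrix $\mathbf K((A_e)_e,\max b)$, and is nonnegative.

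For large $n$, the support of $\mu$ satisfies $w\le\mathcal W(0)+3\varepsilon$. If this number is at most $\overline w$, all remaining constraints hold on the support. Otherwise $w_n^{(r)}\le\overline w<\mathcal W(0)+3\varepsilon$. In both cases, $w_n^{(r)}\le\mathcal W(0)+3\varepsilon$. ∎

### 3.3 Relaxations of high order

The compliances depend on the design only through a flexibility matrix whose size is independent of the mesh. We apply Putinar's theorem in the entries of a polynomial approximation of this matrix.

**Proposition 3.** *For each $\varepsilon\in(0,1]$ there is a constant $C$, independent of the mesh and of the $U_e$, such that*

$$
w_n^{(r)}\ge w^*-(1+4L)\varepsilon\quad\text{whenever}\quad r\ge C\sqrt U,\qquad U:=\max(1,U_1,\dots,U_n).
$$

*Proof.* Let $\mathbf N(\xi),\mathbf M(\xi)\in\mathbb R^{s+n_{\rm lc}}$ list the forces and moments of $\sigma^1,\dots,\sigma^s,\sigma_1^0,\dots,\sigma^0_{n_{\rm lc}}$ at $\xi\in\Gamma$. For $\mathbf Y\succeq0$, put

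$$
\Psi(\mathbf Y)=\int_\Gamma\Phi_\infty\big(\sqrt{\mathbf N^{\mathrm T}\mathbf Y\mathbf N},\sqrt{\mathbf M^{\mathrm T}\mathbf Y\mathbf M}\big).
$$

For a symmetric matrix $\mathbf F$ of the same size, let $\mathbf F_0$ be its leading $s\times s$ block and $\mathbf F_j$ the first $s$ entries of its column $s+j$. Define the polynomials

$$
D=\det\mathbf F_0,\qquad\mathbf y_j=\big(-\operatorname{adj}(\mathbf F_0)\mathbf F_j,\ D\mathbf e_j\big),\qquad g_j=\overline c_jD^2-\mathbf y_j^{\mathrm T}\mathbf F\mathbf y_j,
$$

with $D=1$ if $s=0$. The first $s$ entries of $\mathbf F\mathbf y_j$ vanish identically. Using the Frobenius norm, let

$$
\mathcal F=\{\mathbf F:\|\mathbf F\|\le R,\ g_j(\mathbf F)\ge0\ \forall j\},\qquad R=L\max_\Gamma\big(|\mathbf N|^2/\varepsilon+|\mathbf M|^2/\varepsilon^d\big).
$$

*Step 1: finitely many linear inequalities.* For each $\mathbf F\in\mathcal F$, some $\mathbf Y\succeq0$ satisfies

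$$
\Psi(\mathbf Y)-\langle\mathbf Y,\mathbf F\rangle>w^*-\varepsilon. \tag{8}
$$

Indeed, if $\mathbf F_0\succ0$, the vectors $\mathbf y_j/D$ are the coefficients of admissible fields $\sigma$. For $\mathbf Y=\sum_j\lambda_j\mathbf y_j\mathbf y_j^{\mathrm T}/D^2$, we have $\langle\mathbf Y,\mathbf F\rangle\le\lambda^{\mathrm T}\overline{\mathbf c}$. So (8) follows from Lemma 1 and $V_\infty\ge w^*$. Otherwise, some nonzero self-stress has a coefficient vector $\mathbf y$ with $\mathbf y^{\mathrm T}\mathbf F\mathbf y\le0$, and $\Psi(t\mathbf y\mathbf y^{\mathrm T})\to\infty$ as $t\to\infty$.

By compactness, finitely many matrices $\mathbf Y_i$ suffice for all of $\mathcal F$. Let $T\ge2$ bound the integrands of all $\Psi(\mathbf Y_i)$.

*Step 2: polynomial flexibilities.* Put $\delta=\varepsilon/T$ and $K=\lceil\sqrt{U/(\varepsilon\delta)}\rceil$. With the Chebyshev polynomial $\mathsf T_K$, define the polynomial

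$$
p(a)=\frac1{a+\varepsilon}\left(1-\frac{\mathsf T_K(1-2a/U)^2}{\mathsf T_K(1+2\varepsilon/U)^2}\right).
$$

Since $\mathsf T_K(1+y)\ge1+K^2y$ for $y\ge0$, we have $1-\delta\le(a+\varepsilon)p\le1$ on $[0,U]$. Fix a polynomial $\phi(v)$ within $\varepsilon$ of $\min(1/v,T)$ on $[0,1/\varepsilon]$. Then $\phi(p(a))\le a+3\varepsilon$ on $[0,U]$. Reading $p$ as $p(a_e)$ on element $e$, set

$$
\omega(\mathbf a)=\int_\Gamma\phi(p),\qquad\mathbf F(\mathbf a)=\int_\Gamma p\,\mathbf N\mathbf N^{\mathrm T}+p^d\,\mathbf M\mathbf M^{\mathrm T}.
$$

*Step 3: certificates.* Call a polynomial *certified* if it lies in $\mathcal Q_r$ for $r=O(\sqrt U)$, with a constant independent of the mesh. By Markov–Lukács, $w+3\varepsilon L-\omega$ is certified. We claim that so are

$$
\omega+\langle\mathbf Y_i,\mathbf F\rangle-\Psi(\mathbf Y_i)+\varepsilon L,\qquad R^2-\|\mathbf F\|^2,\qquad(T+1)^2L^2-\omega^2,\qquad g_j(\mathbf F). \tag{9}
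$$

The first is a sum of nonnegative univariate polynomials. Indeed, $\min(1/p,T)+N^2p+M^2p^d\ge\Phi_\infty(N,M)$ whenever $\Phi_\infty(N,M)\le T$.

For the second, let $\mathbf Z$ be the integrand of $\mathbf F$. Then

$$
R^2-\|\mathbf F\|^2=L\int_\Gamma\big(R^2/L^2-\|\mathbf Z\|^2\big)+\frac12\int_\Gamma\!\int_\Gamma\|\mathbf Z(\xi)-\mathbf Z(\xi')\|^2.
$$

Elementwise Gauss quadrature turns these integrals into finite sums of nonnegative univariate polynomials and squares. The third polynomial is treated identically.

For the last, put $N=\mathbf N^{\mathrm T}\mathbf y_j$ and $M=\mathbf M^{\mathrm T}\mathbf y_j$, evaluated at $\mathbf F(\mathbf a)$. The pair $(pN,p^dM)$ is orthogonal to all self-stresses, because the first $s$ entries of $\mathbf F\mathbf y_j$ vanish. It is therefore the strain of a polynomial displacement $\mathbf u$ of degree $O(\sqrt U)$, and $D\,\mathbf f_j^{\mathrm T}\mathbf u=\mathbf y_j^{\mathrm T}\mathbf F\mathbf y_j$. Consequently,

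$$
g_j=\big[\overline c_jD^2-2D\,\mathbf f_j^{\mathrm T}\mathbf u+\mathbf u^{\mathrm T}\mathbf K\mathbf u\big]+\int_\Gamma p(1-ap)N^2+p^d(1-a^dp^d)M^2.
$$

The bracket has the form (4). The remaining terms are squares multiplied by nonnegative univariate polynomials. This proves the claim.

*Step 4: conclusion.* Regard (9) as constraints on independent variables $(\omega,\mathbf F)$. They are Archimedean and depend on neither the mesh nor $U$. By (8), they imply $\omega-w^*+(1+L)\varepsilon>0$. Putinar's theorem gives a fixed certificate for this polynomial. Substituting $\omega(\mathbf a)$ and $\mathbf F(\mathbf a)$ shows that it is certified. Adding $w+3\varepsilon L-\omega$ finishes the proof. ∎

**Theorem 1.** *For every frame and $d\in\{2,3\}$, the bounds (3) give*

$$
w_n^{(r)}\to\mathcal W(0)\ \text{ if }\ r/\sqrt n\to0,\qquad\qquad w_n^{(r)}\to w^*\ \text{ if }\ r/\sqrt n\to\infty.
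$$

*Both statements also hold with the additional constraint $w(\mathbf a)\le\overline w$.*

*Proof.* Combine Propositions 2 and 3 with $U=O(n)$ and $w_n^{(r)}\le w_n^*\to w^*$. The additional constraint only enlarges $\mathcal Q_r$ and retains all minimizers. ∎

### 3.4 Relaxations of critical order

In this section, $d=2$ and the total weight is not constrained.

#### 3.4.1 A single element

For $N,M\ge0$, define

$$
\Phi_{k,U}(N,M)=\sup_{\deg p_1,\deg p_2\le k}\ \min_{0\le a\le U}\big[a+2Np_1-ap_1^2+2Mp_2-a^2p_2^2\big]. \tag{10}
$$

The value is unchanged if $(p_1,p_2)$ is replaced by $(Np_1,Mp_2)$. To a probability measure $\mu$ on $[0,U]$, assign the flexibilities

$$
\alpha(\mu)=\sup_{\deg p\le k}\int(2p-ap^2)\,d\mu,\qquad\beta(\mu)=\sup_{\deg p\le k}\int(2p-a^2p^2)\,d\mu.
$$

Both are nonnegative and convex in $\mu$. The integral of the bracket in (10) is concave in the polynomials, and affine and continuous on the weakly compact set of measures. The minimax theorem (Sion 1958) therefore yields

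$$
\Phi_{k,U}(N,M)=\inf_\mu\Big[\int a\,d\mu+N^2\alpha(\mu)+M^2\beta(\mu)\Big]. \tag{11}
$$

We may restrict to measures with finite $\alpha$ and $\beta$, by mixing in a small multiple of the uniform measure. In particular, $\Phi_{k,U}$ is concave and nondecreasing in $(N^2,M^2)$.

The next proof compares (10) with a weighted Chebyshev polynomial of the classical Markov–Bernstein type (see Akhiezer 1956).

**Proposition 4.** *If $U\to\infty$ and $2k^2/U\to z\in(0,\infty)$, then, locally uniformly,*

$$
\Phi_{k,U}(N,M)\to\max_{0\le t\le\sqrt{2z}}\Big[2(N+tM)-\big(tN+\tfrac12t^2M\big)^2\Big]. \tag{12}
$$

*Proof.* Put $\tau=\sqrt{2z}=\lim2k/\sqrt U$ and $\psi(t)=Nt+Mt^2/2$. The bracket in (12) is $g(t)=2\psi'-\psi^2$, and $\psi'^2-2M\psi=N^2$. The functions $\Phi_{k,U}$ are monotone and the proposed limit is continuous. It therefore suffices to prove the lower estimate pointwise, and the upper estimate for $N,M>0$.

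*Lower estimate.* Fix $0\le t<\tau$ and let

$$
W(x)=e^{\mathrm itx}-\int_0^t\psi(y)e^{\mathrm iyx}\,dy.
$$

Integration by parts gives

$$
x^3W-Nx-\mathrm iM=e^{\mathrm itx}\big(x^3-\psi'(t)x+\mathrm i(\psi(t)x^2-M)\big).
$$

Taking squared moduli and dividing by $x^4$, we obtain for real $x$

$$
x^2+2N\operatorname{Re}W+2M\frac{\operatorname{Im}W}x-x^2|W|^2=g(t). \tag{13}
$$

Now write $a=U\sin^2(\theta/2)$ with $0\le\theta\le\pi$. Put $\eta=2/\sqrt U$ and $K=\lfloor t/\eta\rfloor$, so that eventually $K\le k$. Define

$$
W_U=e^{\mathrm iK\theta}-\eta\sum_{l=1}^K\psi(l\eta)e^{\mathrm il\theta},\qquad p_1=\operatorname{Re}W_U,\qquad p_2=\frac{\cos(\theta/2)}{\sqrt a}\operatorname{Im}W_U.
$$

Both $p_1$ and $p_2$ are polynomials in $a$ of degree at most $K$. Abel summation gives $|W_U|\le1+2\psi(t)/\sqrt a$, and $ap_1^2+a^2p_2^2\le a|W_U|^2$.

Fix $0<\vartheta<1$ and insert $(\vartheta p_1,\vartheta p_2)$ in (10). By these bounds, the bracket exceeds $|g(t)|$ for $a\ge a_0$, with $a_0$ independent of $U$. On $[0,a_0]$, the Riemann sums converge uniformly: $p_1\to\operatorname{Re}W(\sqrt a)$ and $p_2\to\operatorname{Im}W(\sqrt a)/\sqrt a$. The limiting bracket is concave in $\vartheta$. It equals $a$ at $\vartheta=0$ and, by (13), $g(t)$ at $\vartheta=1$. So it is at least $\vartheta g(t)$. Letting $\vartheta\to1$ gives $\liminf\Phi_{k,U}\ge g(t)$.

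*Upper estimate.* Since $g'=2(M-\psi\psi')$, the function $g$ increases up to the unique $t_*$ with $\psi\psi'=M$ and then decreases. If $\tau\ge t_*$, evaluation at $a=\psi'(t_*)$ gives, for large $U$,

$$
\Phi_{k,U}\le a+N^2/a+M^2/a^2=g(t_*).
$$

Suppose that $\tau<t_*$, and let $t$ range over a compact neighborhood of $\tau$ in $(0,t_*)$. The cubic $\chi(y)=y^3+\psi y^2+\psi'y+M$ is positive at $-\psi$, so it has a root $y_1<-\psi$. Its other roots $y_2,y_3$ have positive sum and product, hence positive real parts. Put $y_4=M/N$ and $B(a)=M^2+N^2a$. Vieta's formulas and the expansion of $|\chi(\mathrm i\sqrt a)|^2$ give

$$
\sum_{l=1}^4\frac1{y_l}=-t,\qquad\Pi(a):=B\,\big(B-g(t)a^2+a^3\big)=M^4\prod_{l=1}^4\Big(1+\frac a{y_l^2}\Big).
$$

Let $c_l=y_l^{-1}\sqrt{U+y_l^2}$, with the principal root. For large $U$, the real parts of $c_l$ and $y_l$ have the same sign. The real continuous function $(2k+\sum_lc_l)/\sqrt U$ of $t$ tends uniformly to $\tau-t$. Choose $t=t_U\to\tau$ at which it vanishes, and set

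$$
E(\theta)=M^2e^{\mathrm ik\theta}\prod_{l=1}^4\Big(\cos\frac\theta2+\mathrm ic_l\sin\frac\theta2\Big).
$$

The $c_l$ are closed under conjugation. Hence $E(-\theta)=\overline{E(\theta)}$ and $E=\sqrt{\Pi(a)}\,e^{\mathrm i\varphi(\theta)}$, with $\varphi$ smooth and odd. The choice of $t$ means that $\varphi'(0)=0$, so $\varphi=O(\theta^3)$.

For $0<\theta\le\pi$, three factors of the product stay in the upper half-plane and one stays in the lower half-plane. At $\theta=\pi$, their arguments add up to $3\pi/2-\pi/2$. Thus $\varphi(\pi)=(k+1)\pi$, and there are points $0<a_1<\dots<a_{k+1}\le U$ at which $\operatorname{Re}E=(-1)^i\sqrt{\Pi(a_i)}$.

The function $\operatorname{Re}E$ is a polynomial in $a$ of degree at most $k+2$. Near zero it equals $\sqrt\Pi+O(a^3)=B-g(t)a^2/2+O(a^3)$. Hence $\operatorname{Re}E=B-a^2v_*$ with $\deg v_*\le k$ and $v_*(0)=g(t)/2$.

Assume that some $p_1,p_2$ make the bracket in (10) greater than $g(t)$ on $[0,U]$. Then $v=Np_1+Mp_2$ satisfies $v(0)>v_*(0)$. By Cauchy–Schwarz, $a^2v^2\le B(ap_1^2+a^2p_2^2)$, and therefore

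$$
(B-a^2v)^2<\Pi(a)\qquad\text{for }0<a\le U.
$$

So $v-v_*$ is positive at zero and has the sign $(-1)^i$ at $a_i$. This is impossible for a polynomial of degree at most $k$. We conclude that $\Phi_{k,U}\le g(t_U)\to g(\tau)$. ∎

**Proposition 5.** *For $0<z<\infty$, the function $m_z$ is convex in $(1/A,1/b^2)$, and the limit in (12) equals $\Phi_z$.*

*Proof.* Call the limit $\widetilde\Phi$. It is continuous, concave and nondecreasing in $(N^2,M^2)$. By biconjugation, both assertions follow from

$$
\sup_{N,M\ge0}\big[\widetilde\Phi(N,M)-N^2/A-M^2/b^2\big]=m_z(A,b).
$$

To check this, fix $t$ in (12) and put $\zeta=t^2/2$. The resulting concave quadratic in $(N,M)\in\mathbb R^2$ is maximized at a positive multiple of $\big(A(1-\zeta^2b^2),\ tb^2(1+\zeta A)\big)$. Its maximum is

$$
\frac{A+2\zeta b^2+\zeta^2Ab^2}{1+2\zeta A+\zeta^2b^2}=b\,\frac{A+yb}{b+yA},\qquad y=\frac{2\zeta b}{1+\zeta^2b^2}.
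$$

On $0\le\zeta\le z$, this is largest at $\zeta=0$ if $A\ge b$, and at $\zeta=\min(z,1/b)$ otherwise. In both cases the maximizing $(N,M)$ is nonnegative, and the value is (6). ∎

#### 3.4.2 Assembly of the elements

For admissible $\sigma$, define the discrete counterpart of (7),

$$
v_n(\sigma,\overline{\mathbf c})=\sup_{\lambda\ge0}\Big[\sum_e\ell_e\Phi_{k,U_e}(N_{\lambda e},M_{\lambda e})-\lambda^{\mathrm T}\overline{\mathbf c}\Big]. \tag{14}
$$

**Proposition 6.** *If the frame is statically determinate, then $w_n^{(r)}\ge v_n(\sigma,\overline{\mathbf c})$ on every mesh and for all bounds $U_e$.*

*Proof.* Take polynomials $p_{1e}(a_e),p_{2e}(a_e)$ of degree at most $k$. There are no self-stresses, so $(N_jp_{1e},M_jp_{2e})$ is a strain field. With $q=1$, formula (4) gives

$$
\overline c_j-\sum_e\ell_e\big[N_{je}^2(2p_{1e}-a_ep_{1e}^2)+M_{je}^2(2p_{2e}-a_e^2p_{2e}^2)\big]\in\mathcal Q_r.
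$$

Multiply these polynomials by $\lambda_j$ and subtract them from $w+\lambda^{\mathrm T}\overline{\mathbf c}$. What remains is the sum of $\ell_e$ times the bracket in (10), evaluated at $(N_{\lambda e}p_{1e},M_{\lambda e}p_{2e})$. By Markov–Lukács, each bracket minus its minimum lies in $\mathcal Q_r$. Taking suprema proves the claim. ∎

**Theorem 2.** *Let $d=2$, use the bounds (3), and suppose that $2r^2\ell_e/\overline w\to z\in(0,\infty)$ uniformly in $e$. Then*

$$
\limsup w_n^{(r)}\le\mathcal W(z)
$$

*for every frame, and $w_n^{(r)}\to\mathcal W(z)$ for every statically determinate frame.*

*Proof.* Fix $\sigma$. By Propositions 4 and 5, the concave functions of $\lambda$ in (14) converge locally uniformly to the function in (7). The latter tends to $-\infty$ as $|\lambda|\to\infty$, because $\Phi_z\le2N+2M^{2/3}$. Hence $v_n\to V_z$. In view of Proposition 6, it remains to prove $\limsup w_n^{(r)}\le V_z(\sigma,\overline{\mathbf c})$.

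Fix $0<\mathbf c'<\overline{\mathbf c}$. By (11) and Lagrange duality, there are probability measures $\mu_e$ on $[0,U_e]$ with

$$
\sum_e\ell_e\int a\,d\mu_e\le v_n(\sigma,\mathbf c')+\frac1n,\qquad\sum_e\ell_e\big[\alpha(\mu_e)N_{je}^2+\beta(\mu_e)M_{je}^2\big]\le c_j'. \tag{15}
$$

Slater's condition holds for large $n$, by taking Dirac measures at $U_e$.

Let $\nu_e$ be the probability measure with masses proportional to $i^{-4}$ at the points $U_et_i$, where the $t_i$ come from Lemma 2 with $K=k$. Since $U_e/k^2\to2/z$, its mean is bounded and its smallest point is bounded away from zero. Replace $\mu_e$ by $(1-\delta)\mu_e+\delta\nu_e$. The left-hand sides in (15) increase by at most $O(\delta)$, uniformly in $n$. Moreover, for $\deg p\le k$, Lemma 2 gives

$$
\int p^2d\mu_e\le\Big(1+\frac{2C_0}\delta\Big)\int_{a\ge U_et_1}p^2d\mu_e\le\Lambda\min\Big(\int ap^2d\mu_e,\int a^2p^2d\mu_e\Big), \tag{16}
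$$

where $\Lambda$ depends on $\delta$ but not on $n$.

We show that $\mu=\bigotimes_e\mu_e$ is feasible in (1). Let $q,\mathbf u$ be as in (4), let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $q_e$ be the average of $q$ over $a_e$. In the orthogonal decomposition of $q$ by sets of variables (Efron and Stein 1981), only sets of size at most $k$ occur. Therefore

$$
\sum_e\|q-q_e\|^2\le k\|q\|^2. \tag{17}
$$

At a point of element $e$, split $q=q_e+(q-q_e)$, and split the energy in the proportions $1-\delta$ and $\delta$. The definition of $\alpha$ and inequality (16), applied with the other variables fixed, give

$$
\int\big(2qN_j\gamma_{\mathbf u}-a_e\gamma_{\mathbf u}^2\big)d\mu\le N_j^2\Big[\frac{\alpha(\mu_e)}{1-\delta}\|q\|^2+\frac\Lambda\delta\|q-q_e\|^2\Big].
$$

The same estimate holds for bending, with $M_j$ and $\beta$. Integrating over $\Gamma$ and using (15) and (17), we obtain

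$$
\int\big(2q\,\mathbf f_j^{\mathrm T}\mathbf u-\mathbf u^{\mathrm T}\mathbf K\mathbf u\big)d\mu\le\Big[c_j'+O(\delta)+\frac{\Lambda hk}\delta\max_\Gamma(N_j^2+M_j^2)\Big]\|q\|^2.
$$

Since $hk\to0$, the bracket is below $\overline c_j$ for small $\delta$ and large $n$. Hence $\mu$ is feasible, and $\limsup w_n^{(r)}\le V_z(\sigma,\mathbf c')+O(\delta)$. Finally, let $\delta\to0$ and $\mathbf c'\to\overline{\mathbf c}$. By (7), $V_z(\sigma,\cdot)$ is finite and convex on the open orthant, so it is continuous there. ∎

**Remark 1.** The certificates in Proposition 6 need only the nonmixed monomial basis of Handa et al. (2025a). For determinate frames, that much smaller relaxation therefore has the same limit $\mathcal W(z)$.

### 3.5 Mesh-independent bounds on the areas

Proposition 3 shows that the growth of the order is caused by (3). We now replace the element length in (3) by half the length $L_{[e]}$ of the member containing $e$.

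**Proposition 7.** *Let $d\in\{2,3\}$. On every mesh and at every global minimizer of (2), each area is at most twice the mean area of its member. In particular, $a_e\le2\overline w/L_{[e]}$.*

*Proof.* Choose admissible fields satisfying (5) at the minimizer. With these fields fixed, the minimizer also solves a convex, strictly feasible problem. Let $\lambda$ be its multipliers. On a given member, $N_\lambda$ is constant. Minimizing the Lagrangian gives $a_e=G(M_{\lambda e})$, where $G(M)$ is the largest real root of

$$
a^{d+1}-N_\lambda^2a^{d-1}-dM^2.
$$

The function $G$ is nondecreasing. For $0\le t\le1$, the polynomial belonging to $tM$ is nonpositive at $t^{2/(d+1)}G(M)$. Hence $G(tM)\ge t^{2/3}G(M)$.

Along the member, $M_\lambda$ is the norm of an affine vector function, so its maximum $M_0$ is attained at an end. If $M_0=0$, all areas on the member coincide. Otherwise, parametrize the member by $\xi\in[0,1]$ from that end. Projection onto the initial vector gives $M_\lambda(\xi)\ge M_0|1-c\xi|$ for some $c\in[0,2]$. By Jensen's inequality, the mean area is at least

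$$
G(M_0)\int_0^1|1-c\xi|^{2/3}d\xi.
$$

For $c\le1$, the integral is at least $3/5$. For $c=1+y$, it equals $\frac35(1+y^{5/3})/(1+y)$. This exceeds $1/2$, because $\frac56y-y^{5/3}\le2^{-3/2}/3<\frac16$. Since every area on the member is at most $G(M_0)$, the claim follows. ∎

**Theorem 3.** *For every frame and $d\in\{2,3\}$, the choice $U_e=2\overline w/L_{[e]}$ gives valid lower bounds $w_n^{(r)}\le w_n^*$, and*

$$
\lim_{r\to\infty}\ \sup_n\ \big(w_n^*-w_n^{(r)}\big)=0.
$$

*Proof.* By Proposition 7, no minimizer is excluded. The bounds $U_e$ are now uniformly bounded. Given a tolerance, Proposition 3 and $w_n^*\to w^*$ provide one order that attains it for all large $n$. On each of the finitely many remaining meshes, the constraints are Archimedean and the hierarchy converges. ∎

## 4 Examples

Both examples are cantilevers of unit length with $n$ equal elements, $d=2$, $\overline c=1$ and $N=0$. Hence $\mathcal W(0)=0$: under (3), every fixed relaxation gives a lower bound that tends to zero.

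### 4.1 Cantilever under an end moment

Let $M\equiv1$. The uniform design is optimal, so $w_n^*=1$. We take the best possible $\overline w=1$, for which (3) gives $U_e=n$. Theorem 2, together with (7) and (12), yields

$$
w_n^{(r)}\to\begin{cases}2z/(1+z^2),&z\le1,\\1,&z\ge1,\end{cases}\qquad\text{as }2r^2/n\to z. \tag{18}
$$

Moreover, the relaxation is exact whenever $U_e\le2r(r-1)$. To see this, write $a=2r(r-1)\sin^2(\theta/2)$ and put

$$
H(a)=r\cos(r-1)\theta-(r-1)\cos r\theta.
$$

Then $H=1+a+O(a^2)$ and $H^2\le|r-(r-1)e^{\mathrm i\theta}|^2=1+2a$. Thus $p=(1+(a-1)H)/a^2$ is a polynomial of degree $r-1$, and

$$
a^2\big(2a+2p-a^2p^2-3\big)=(a-1)^2\big(1+2a-H^2\big)\ge0.
$$

Proposition 6 with $\lambda=1/2$ gives $w_n^{(r)}\ge1$.

Together with (18), this shows that the first exact order under (3) is $(1+o(1))\sqrt{n/2}$. The corresponding dense program has $\exp(\Theta(\sqrt n\log n))$ variables. With the bound $U_e=2$ of Theorem 3, order two is exact on every mesh.

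### 4.2 Cantilever under a tip force

Let $M(\xi)=\xi$ and $\tau=\sqrt{2z}$. By (12),

$$
\Phi_z(0,M)=\begin{cases}2\tau M-\tau^4M^2/4,&M\le2/\tau^3,\\3(M/2)^{2/3}=\Phi_\infty(0,M),&M\ge2/\tau^3.\end{cases}
$$

For every $\lambda>0$, the integrand in (7) is strictly below its value for $z=\infty$ near the tip. Since the supremum is attained, $\mathcal W(z)<w^*=(3/5)^{3/2}$ for every finite $z$. The condition $r/\sqrt n\to\infty$ in Theorem 1 therefore cannot be replaced by $r\ge C\sqrt n$ for any constant $C$.

## 5 Results and discussion

With element-wise weight bounds, the hierarchy assigns no cost to bending stiffness on fine meshes until its order is comparable to $\sqrt n$. Above this scale, it recovers the optimal weight of every frame. For determinate frames with $d=2$, formula (6) describes the entire transition. Since every feasible design weighs at least $w_n^*$, no construction of upper bounds can close the resulting optimality gap.

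The member-wise bounds remove this dependence on the mesh and only require changing the constants $U_e$. For a fixed frame and tolerance, a semidefinite program of size polynomial in $n$ then certifies the optimal weight to that tolerance.

Some questions remain open. For indeterminate frames at finite $z$, we have proved only the upper estimate in Theorem 2. We have not determined the transition for $d=3$ or in the presence of the constraint on the total weight. Finally, the order in Theorem 3 comes from a compactness argument and is not explicit.

## Appendix A: Proof of the sampling inequality

Let $F(\theta)=\big(\sin(K\theta/2)/(K\sin(\theta/2))\big)^2$ be the normalized Fejér kernel, and put $\theta_i=i\pi/J$. Then $F\ge1/2$ on $[0,\theta_1]$ and $F(\theta_i)\le169/i^2$.

The cosine polynomial $g=F\,p(\sin^2(\theta/2))$ has degree at most $2K$. Bernstein's inequality gives $\|g'\|_\infty\le2K\|g\|_\infty$. Every point of $[0,\pi]$ lies within $\pi/J<1/(4K)$ of some $\theta_i$ with $i\ge1$, so $\|g\|_\infty\le2\max_i|g(\theta_i)|$. Hence

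$$
\max_{[0,t_1]}|p|\le2\|g\|_\infty\le676\max_ii^{-2}|p(t_i)|,
$$

which proves Lemma 2 with $C_0=676^2$. ∎

## References

Akhiezer NI (1956) *Theory of Approximation.* Ungar, New York

Baldi L, Slot L (2023) Degree bounds for Putinar's Positivstellensatz on the hypercube. arXiv:2302.12558

Efron B, Stein C (1981) The jackknife estimate of variance. Ann Stat 9:586–596

Fantuzzi G, Fuentes F (2023) Global minimization of polynomial integral functionals. arXiv:2305.18801

Handa M, Tyburec M, Kočvara M (2025a) Term-sparse polynomial optimization for the design of frame structures. arXiv:2503.20915

Handa M, Tyburec M, Fantuzzi G, Magron V, Kočvara M (2025b) Moment-SOS hierarchies for arrow-type polynomial matrix inequalities with applications to structural optimization. arXiv:2509.02849

Henrion D, Lasserre JB (2006) Convergent relaxations of polynomial matrix inequalities and static output feedback. IEEE Trans Autom Control 51:192–202

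Huang L (2024) On the complexity of matrix Putinar's Positivstellensatz. arXiv preprint

Kurpisz A, Potechin A, Wirth ES (2021) SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. arXiv:2107.04100

Kurpisz A, Slot L, Zaytsev M (2026) On the distribution of unweighted minimum knapsack instances with large SOS rank. arXiv:2605.00594

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. SIAM J Optim 11:796–817

Prager W, Shield RT (1967) A general theory of optimal plastic design. J Appl Mech 34:184–186

Putinar M (1993) Positive polynomials on compact semi-algebraic sets. Indiana Univ Math J 42:969–984

Sion M (1958) On general minimax theorems. Pac J Math 8:171–176

Stengle G (1996) Complexity estimates for the Schmüdgen Positivstellensatz. J Complexity 12:167–174

Szegő G (1975) *Orthogonal Polynomials*, 4th edn. American Mathematical Society, Providence

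Tyburec M, Zeman J, Kružík M, Henrion D (2021) Global optimality in minimum compliance topology optimization of frames and shells by moment-sum-of-squares hierarchy. arXiv:2009.12560

Tyburec M, Kočvara M, Kružík M (2022) Global weight optimization of frame structures with polynomial programming. arXiv:2211.14066

Tyburec M, Kočvara M, Handa M, Zeman J (2024) Global weight optimization of frame structures under free-vibration eigenvalue constraints. arXiv:2405.08894

Tyburec M, Handa M, Havelka J, Zeman J (2026) Minimum-weight frames under subresonant harmonic excitation: Robust constraints on dynamic compliance, peak input power, and eigenfrequencies. arXiv:2603.00012
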